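\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mult}{mult}

\begin{document}
\title{The Optimal Main Term for Point-Polynomial Incidences over Prime Fields, with an Application to Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study incidences between a set $P\subseteq\F_p^2$ and a set $L$ of polynomials of degree less than $k$, where $p$ is prime and $k$ is fixed. Tamo's bound for this problem has an error term of order at least $|L|\sqrt{|P|}$. We prove that if $|L|/p^j\to\infty$ for an integer $1\le j\le k-1$, then the number of incidences is at most
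\[
\Big\lfloor\frac{k-1}{j}\Big\rfloor\frac{|L||P|}{p}+o\big(|L|\sqrt{|P|}\big)+(k-1)|L|,
\]
with a power saving in $|L|/p^j$. The constant $\lfloor (k-1)/j\rfloor$ is optimal for every $k$ and $j$. The bound follows from an inverse theorem: apart from $O_{k,\eps}(p)$ exceptions, the polynomials that meet $P$ in at least $|P|/p+\eps p$ points are values of a bounded number of nonlinear polynomials over $\overline{\F}_p(x)$. As an application, we bound the list size in list-recovery of full-length Reed-Solomon codes of fixed dimension over $\F_p$ from input lists of size proportional to $p$. The exponent is optimal when the ratio of the agreement to the input list size is not an integer.
\end{abstract}

\section{Introduction}
Incidence theorems bound the number of times that a family of curves passes through a set of points. The model result is the Szemer\'edi-Trotter theorem for lines in the real plane \cite{ST}. Over finite fields, the subject began with the work of Bourgain, Katz and Tao \cite{BKT}, and Vinh \cite{Vinh} obtained an asymptotic formula for large sets of points and lines.

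Let $\F$ be a finite field, and let $\F^k[x]$ be the space of polynomials of degree less than $k$. For $L\subseteq\F^k[x]$ and $P\subseteq\F^2$, let $I(L,P)$ count the pairs $(f,(\alpha,\beta))\in L\times P$ with $f(\alpha)=\beta$. We write $I(f,P)$ when $L=\{f\}$. Tamo carried Vinh's spectral method over to this setting.

\begin{thm}[\cite{Tamo}]\label{tamo}
If $|\F|=Q$, then
\[
\Big|I(L,P)-\frac{|L||P|}{Q}\Big|\le\sqrt{|L||P|\big(Q+|L|(k-1)\big)\Big(1-\frac1Q\Big)}.
\]
\end{thm}

For $k\ge3$ the right-hand side is at least $|L|\sqrt{|P|}$, so it is never smaller than the main term. Better bounds are known for very large $L$. Arala and Chow \cite{AC} obtained the error term $Q^{(k-1)/2}\sqrt{|L||P|}$, and Shangguan, Yang and Zhang \cite{SYZ} extended it to several variables. The standard moment bound for $k$-wise independent variables \cite{BR} gives $I(L,P)=|L||P|/Q+o(Q|L|)$ when $|L|/Q^{\lceil k/2\rceil}\to\infty$. In another direction, Lewko \cite{Lewko} and Miao and Xie \cite{MX} recently proved the Szemer\'edi-Trotter bound over prime fields, and bounds for curves followed in \cite{Le,MW}. These contain a term $O(|L||P|/p)$, but they do not determine its constant for polynomials of higher degree.

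We determine this constant over prime fields, and find that it depends on the size of $L$. From now on $p$ is a prime and $\F=\F_p$.

\begin{restatable}{thm}{mainthm}\label{main}
For every $k\ge2$ there are $c,C>0$, depending only on $k$, with the following property. Let $1\le j\le k-1$ be an integer, let $L\subseteq\F_p^k[x]$ satisfy $|L|\ge p^j$, and let $P\subseteq\F_p^2$. Then
\[
I(L,P)\le\Big\lfloor\frac{k-1}{j}\Big\rfloor\frac{|L||P|}{p}+C\Big(\frac{p^j}{|L|}\Big)^{c}|L|\sqrt{|P|}+(k-1)|L|.
\]
\end{restatable}

If $|L|/p\to\infty$, $|P|\to\infty$ and $|P|=o(p^2)$, this is smaller than the upper bound of Theorem~\ref{tamo} by an unbounded factor. For dense point sets it gives optimal bounds on both sides.

\begin{cor}\label{dense}
Fix integers $1\le j\le k-1$ and $\delta\in[0,1]$, and put $d=\lfloor(k-1)/j\rfloor$. If $|L|/p^j\to\infty$ and $|P|/p^2\to\delta$, then
\[
\max\{0,1-d(1-\delta)\}-o(1)\le\frac{I(L,P)}{p|L|}\le\min\{1,d\delta\}+o(1).
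\]
Along the primes $p\equiv1\pmod d$, each bound is attained for every prescribed size $|L|\le(p^{j+1}-1)/d$ in this range.
\end{cor}

For example, let $k=7$ and $|L|/p\to\infty$. Theorem~\ref{tamo} bounds $I(L,P)/(p|L|)$ asymptotically by $\delta+\sqrt{6\delta}$. Corollary~\ref{dense} gives $6\delta$, $3\delta$, $2\delta$ and $\delta$ as $|L|$ passes $p$, $p^2$, $p^3$ and $p^4$. Only the last of these follows from the moment bound, which in general covers the range $j\ge k/2$.

For $j<k/2$, Theorem~\ref{main} fails over general finite fields. Indeed, if $Q=q^2$, then $L=\F_q^k[x]$ and $P=\F_q^2$ have $|L|\sqrt{|P|}$ incidences. We also claim no improvement when $|L|=O(p)$ or when $k$ grows with $p$.

Theorem~\ref{main} comes from a description of the polynomials that have too many incidences. Let $K=\overline{\F}$, and identify $\A^k$ with the polynomials of degree less than $k$ over $K$. We call an irreducible variety $V\subseteq\A^k$ \emph{$n$-composite} if
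\begin{itemize}
\item there is $\phi\in K(x)[z]$, of degree $n$ in $z$, such that every $f\in V$ equals $\phi(g)$ for some $g\in K(x)$, and
\item $2\le\dim V\le1+(k-1)/n$.
\end{itemize}
The basic example, for $n\le k-1$, is the variety of perfect $n$-th powers.

\begin{thm}\label{inverse}
For every $k\ge2$ there is $A>0$ with the following property. Let $1\le d\le k-1$ be an integer, $0<\eps\le1/2$ and $P\subseteq\F_p^2$, and put
\[
R=\Big\{f\in\F_p^k[x]:\ I(f,P)\ge d\,\frac{|P|}{p}+\eps\sqrt{|P|}+k-1\Big\}.
\]
Then all but at most $\eps^{-A}p$ elements of $R$ lie in a union of varieties of total degree at most $\eps^{-A}$, each of which is $n$-composite for some $n>d$.
\end{thm}

The case $d=1$ gives an analogue in $\F_p[x]$, for fixed degree and large $p$, of the inverse sieve statements proposed for the integers in \cite{HV,GH}. See Remark~\ref{sieve}.

The proof works on one variety $V$ at a time, and has three steps. First, we find a differential equation for the elements of $R\cap V$, of degree less than $p/d$ in $f(x)$ and of bounded degree in the remaining variables. This adapts to varieties the hidden-derivative interpolation of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}, which extends that of Guruswami and Sudan \cite{GS}. Second, we show that if this equation has many solutions, then it shares a component with the Frobenius equation $f(x)^p=f(x^p)$. Here we use a chain of ideals, as in zero estimates \cite{Phil}, and an auxiliary polynomial, as in Stepanov's method. Third, we show that a component of such small degree exists only when $V$ is composite. This step is related in spirit to Tao's algebraic regularity lemma \cite{Tao}.

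\vspace{0.4cm}
\noindent\textbf{Application to Reed-Solomon codes.} In list-recovery, one is given a set of candidate symbols for each coordinate, and asks how many codewords agree with these sets often. For Reed-Solomon (RS) codes over prime fields, list-decoding up to capacity was achieved in \cite{BCPZZ,Jer}, and \cite{Jer} also treats input lists of bounded size. We consider full-length codes of fixed dimension $k$, input lists of size $\delta p$, and agreement $\rho p$ with $\rho>\delta$. The Johnson bound requires $\rho>\sqrt{(k-1)\delta}$. Theorem~\ref{recovery} shows that the output list has size $O(p^{1+\lfloor(k-1)/n\rfloor})$, where $n=\lceil\rho/\delta\rceil$. This exponent is optimal whenever $\rho/\delta$ is not an integer.

\vspace{0.4cm}
\noindent\textbf{Organization.} Section~\ref{prelim} collects notation and tools. Section~\ref{ode} contains the first two steps of the proof, and Section~\ref{frob} contains the third. In Section~\ref{apps} we deduce the results above and apply them to RS codes.

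\section{Preliminaries and Notations}\label{prelim}
Varieties are over $K$ unless stated otherwise, and $V(\F)$ is the set of points of $V$ with coordinates in $\F$. We write $H_\infty$ for the hyperplane at infinity of $\A^k$. Implied constants depend only on $k$ unless indicated. In a statement with a parameter $B\ge2$, a quantity is \emph{bounded} if it is at most $B^{O(1)}$, and $p$ is \emph{large} if it exceeds a suitable bounded quantity.

\vspace{0.4cm}
\noindent\textbf{The Frobenius Hypersurface.} Let $a=(a_0,\dots,a_{k-1})$ be the coordinates on $\A^k$, and define two elements of $K[x,a]$ by
\[
y=\sum_i a_ix^i,\qquad \Phi=y^p-\sum_i a_ix^{pi}=\sum_i(a_i^p-a_i)x^{pi}.
\]
Thus $y$ takes the value $f(\alpha)$ at $(\alpha,f)\in\A^1\times\A^k$, and $\Phi$ vanishes on $\A^1\times\{f\}$ for every $f\in\F^k[x]$. If $V\subseteq\A^k$ is irreducible of positive dimension, then $x,y\in K(V)(x)$ are algebraically independent, and $\Phi$ is not identically zero on $\A^1\times V$. The \emph{slices} of $V$ are the sets
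\[
V_{\alpha,\beta}=\{f\in V:f(\alpha)=\beta\}.
\]

\vspace{0.4cm}
\noindent\textbf{Standard Facts.} We use the following results.
\begin{itemize}
\item[(F1)] (B\'ezout \cite[Chapter 12]{Fulton}.) Over any infinite field, the components of the intersection of a projective variety $X$ with a family of hypersurfaces of degree at most $b$ have total degree at most $b^{\dim X}\deg X$. If an ideal in $k$ variables is generated in degrees at most $b$, then the quotient ring has length at most $b^k$ at each minimal prime.

\item[(F2)] An irreducible affine variety $V$ of degree $\Delta$ and dimension $e$ is the zero set of polynomials of degree at most $\Delta$, whose differentials cut out the tangent space at every smooth point \cite{Mum}. By linear projection, the polynomials of degree at most $\tau$ span a space of dimension at least $\binom{\tau+e}{e}$ on $V$.

\item[(F3)] For such a variety, $|V(\F)|\le\Delta p^e$. If $V$ is defined over $\F$, $e\ge1$ and $p>2(e+1)\Delta^2$, then the Lang-Weil estimate holds in the form \cite{CM}
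\[
\big||V(\F)|-p^e\big|\le\Delta^2p^{e-1/2}+5\Delta^{13/3}p^{e-1}.
\]
If $V$ is not defined over $\F$, then $V(\F)$ also lies in the Frobenius conjugate of $V$. Hence it lies in a hypersurface of degree at most $\Delta$ not containing $V$, and $|V(\F)|\le\Delta^2p^{e-1}$.

\item[(F4)] (Tate \cite{Tate}.) A regular function field in one variable, of characteristic $p$ and genus less than $(p-1)/2$, keeps its genus under every extension of the constant field.
\end{itemize}

\noindent\textbf{Specializing a Factorization.} We need an effective form of the Bertini-Noether theorem, and include a proof. Below, $t$ is a tuple of fewer than $k$ variables, and $G_\theta=\partial G/\partial\theta$.

\begin{lemma}\label{bertini}
Let $G\in K[x,Y,t,\theta]$ be irreducible of degree at most $B$, with $G_\theta\ne0$. Suppose that every irreducible factor of $G$ in $\overline{K(x,Y)}[t,\theta]$ has degree at least $\nu$ in $\theta$. Then there is a polynomial $G^*$ of bounded degree, not divisible by $G$, with the following property. If $w=(\alpha,\beta,t^0,\theta^0)$ satisfies $G(w)=0\ne G^*(w)$, then $G(\alpha,\beta,t,\theta)$ is nonzero and has exactly one irreducible factor vanishing at $(t^0,\theta^0)$, and this factor has degree at least $\nu$ in $\theta$.
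\end{lemma}

\begin{proof}
Put $b=\deg G$, and suppose that $G(w)=0\ne G_\theta(w)$. Then exactly one irreducible factor $G_w$ of $G(\alpha,\beta,t,\theta)$ vanishes at $(t^0,\theta^0)$. There is a unique power series $\sigma_w(s)$ with $\sigma_w(0)=\theta^0$ and $G_w(t^0+s,\sigma_w(s))=0$. Solving $G(\alpha,\beta,t^0+s,\sigma_w(s))=0$ recursively shows that each coefficient of $\sigma_w$ of order $i\ge1$ is a polynomial in $w$ of degree at most $2ib$, divided by $G_\theta(w)^{2i-1}$. Consider the linear map
\[
U\longmapsto U(t^0+s,\sigma_w(s))\bmod (s)^{b^2+1}
\]
on the polynomials $U(t,\theta)$ of total degree at most $b$ and degree less than $\nu$ in $\theta$.

This map is injective when $w$ is the generic point of $\{G=0\}$. Indeed, a nonzero $U$ in the kernel would be coprime to $G_w$. Their resultant with respect to $\theta$ would then be a nonzero polynomial in $t$ of degree at most $b^2$, vanishing to order more than $b^2$ at $t^0$.

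Take a maximal minor that is nonzero at the generic point, clear its denominator, and multiply it by $G_\theta$. This gives $G^*$. Wherever $G=0\ne G^*$ the map is injective, so $G_w$ does not belong to its domain.
\end{proof}

\section{A Differential Equation for the Rich Polynomials}\label{ode}
In this section we construct and analyze an equation $\Psi(x,f(x),f)=0$, where $\Psi\in K[x,Y,a]$ and the last argument is the coefficient vector of $f$. For $p\ge k$ the coefficients of $f$ are $K[x]$-linear combinations of $f,f',\dots,f^{(k-1)}$, so this is a differential equation.

Let $V\subseteq\A^k$ be irreducible of positive dimension. Let $w(\tau)$ be the dimension over $K(x,y)$ of the subspace of $K(V)(x)$ spanned by the monomials in $a$ of degree at most $\tau$.

\begin{lemma}\label{slice}
If the function $f\mapsto f(\alpha)$ is not constant on $V$, then for every $\beta$ the polynomials of degree at most $\tau$ span a space of dimension at most $w(\tau)$ on $V_{\alpha,\beta}$.
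\end{lemma}

\begin{proof}
Let $N$ be the number of monomials of degree at most $\tau$. Their linear relations over $K(x,y)\cong K(x,Y)$ form a space of dimension $N-w(\tau)$. Since the localization of $K[x,Y]$ at $(x-\alpha)$ is a discrete valuation ring, this space has a basis in $K[x,Y]^N$ that stays independent over $K(Y)$ when we set $x=\alpha$.

Let $Y$ act on the coordinate ring $K[V]$ as multiplication by the function $f\mapsto f(\alpha)$. We have shown that the map $K[Y]^N\to K[V]$ given by the monomials has a kernel of rank at least $N-w(\tau)$. By hypothesis $K[V]$ is torsion-free over $K[Y]$, so this kernel is a direct summand. Setting $Y=\beta$ therefore leaves at least $N-w(\tau)$ independent relations, and they hold on $V_{\alpha,\beta}$.
\end{proof}

\begin{prop}\label{interp}
Let $P\subseteq\F^2$ be nonempty, $0<\eps\le1/2$ and $0<\eta\le1/3$, and let $r\ge\eps\sqrt{|P|}$ be an integer. There is $\Psi\in K[x,Y,a]$ with
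\[
\deg_Y\Psi\le(1+3\eta)\frac{|P|}{r},\qquad \deg_a\Psi\le(\eps\eta)^{-O(1)},
\]
such that $\Psi(x,y,a)$ is not identically zero on $\A^1\times V$, and $\Psi(x,f(x),f)=0$ for every $f\in V$ with $I(f,P)\ge r+k-1$.
\end{prop}

\begin{proof}
The function $f\mapsto f(\alpha)$ is constant on $V$ for at most $k-1$ values of $\alpha$. Delete the points of $P$ above these values, and call the rest $P'$. Each $f$ under consideration passes through at least $r$ points of $P'$. Put
\[
D=\Big\lfloor(1+3\eta)\frac{|P|}{r}\Big\rfloor,\qquad \mu=\Big\lceil\frac{2k}{\eta\eps^2}\Big\rceil,\qquad N=\mu r-(k-1)D.
\]
Since $D\le2r/\eps^2$, we have $N\ge(1-\eta)\mu r$. Since $1\le w(\tau)\le(\tau+1)^k$, some multiple $\tau\le(\eps\eta)^{-O(1)}$ of $\mu$ satisfies $w(\tau+\mu)\le(1+\eta)w(\tau)$.

Choose monomials $M_1,\dots,M_{w(\tau)}$ of degree at most $\tau$ that are independent over $K(x,y)$, and look for
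\[
\Psi=\sum_iq_i(x,Y)M_i(a),\qquad \deg_xq_i<N,\quad \deg_Yq_i\le D.
\]
If some $q_i$ is nonzero, then $\Psi(x,y,a)$ is nonzero on $\A^1\times V$.

For each $(\alpha,\beta)\in P'$ we require that $(x-\alpha)^\mu$ divide $\Psi(x,f(x),f)$ for all $f\in V_{\alpha,\beta}$. On this slice $f(x)=\beta+\sum_{l\ge1}\lambda_l(a)(x-\alpha)^l$, where the $\lambda_l$ are linear forms. Hence the coefficient of $(x-\alpha)^l$ in $\Psi(x,f(x),f)$ is a polynomial in $a$ of degree at most $\tau+l$. By Lemma~\ref{slice}, the requirement amounts to at most $\mu w(\tau+\mu)$ linear conditions for each point. The number of unknowns is
\[
N(D+1)w(\tau)>(1-\eta)(1+3\eta)\mu|P|\,w(\tau)\ge\mu|P|\,w(\tau+\mu),
\]
so there is a nonzero solution. Finally, $\Psi(x,f(x),f)$ has degree less than $N+(k-1)D=\mu r$. It is therefore zero when $f\in V$ passes through $r$ points of $P'$.
\end{proof}

We now turn to the solutions of such an equation. The main tool is the next lemma. It concerns a variety of dimension $m$ whose degree may be of order $p$, and shows that its constant points behave like those of a variety of dimension $m+1$ and bounded degree. The reason is that the variety has a point of multiplicity of order $p$ at infinity.

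\begin{lemma}\label{cusp}
Let $p>k$. Let $Z\subseteq\A^k$ be a variety over $K(x)$ of dimension $m\ge1$, defined by a prime ideal of $K(x)[a]$ that contains $\Phi$ and is stable under $\partial/\partial x$. Then, on the points of $Z$ with coordinates in $K$, the polynomials in $K[a]$ of degree at most $\tau$ span a space of dimension at most
\[
\Big(1+\frac{k!\,\tau\deg Z}{p}\Big)^{m+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: realizing $Z$ as a fiber.} Let $E=K(x,a)$ be the function field of $Z$. Put $T=x^p$ and $E_0=K(T,a)$. The derivation $\partial/\partial x$ acts on $E$ and kills $E_0$, so $x\notin E_0$. Thus $T$ is not a $p$-th power in $E_0$, and $E=E_0\otimes_{K(T)}K(x)$. The equation $\Phi=0$ reads
\begin{equation}\label{frobT}
\sum_ia_i^pT^i=\sum_ia_iT^i.
\end{equation}
As $m\ge1$, some $a_i$ is not in $\F$, and so $T$ is algebraic over $K(a)$.

Let $E_1$ be the splitting field over $E_0$ of $\sum_ia_i\xi^i=\gamma\prod_l(\xi-u_l)$. It is separable of degree at most $(k-1)!$ over $E_0$. Hence $T$ is not a $p$-th power in $E_1$, that is, $E_1/K(T)$ is separable. Let $U$ be the normalization in $E_1$ of the projective $K$-variety with generic point $(1:a)$. Then $\dim U=m+1$, and there is a finite map $\pi:U\to\PP^k$. We measure degrees on $U$ by pulling back hyperplanes.

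Let $\Omega$ be an algebraically closed field of infinite transcendence degree over $K$. Embed $K(x)$ in $\Omega$, and write $\lambda$ for the image of $x$. Consider the fiber $\{T=\lambda^p\}$ in the open subset of $U_\Omega$ where $T$ is a morphism to $\PP^1$. It is the geometric generic fiber of $T$, so it is reduced. Let $Z'$ be its closure. Since $E_0\otimes_{K(T)}\Omega=E\otimes_{K(x)}\Omega$, the map $\pi$ sends each component of $Z'$ onto the closure of a component of $Z_\Omega$, and
\[
\deg Z'\le(k-1)!\deg Z.
\]

\emph{Step 2: a point of high multiplicity.} The set $Z'\cap\pi^{-1}(H_\infty)$ is nonempty of pure dimension $m-1$. Let $o\in U(\Omega)$ be a generic point, over $\overline{K(\lambda)}$, of one of its components. Write $\pi(o)=(0:b)$. The top-degree part of $\Phi$ vanishes at $b$, so $\sum_ib_i\lambda^i=0$. Thus $\lambda$ is algebraic over $K(o)$, and $K(o)$ has transcendence degree $m$ over $K$. It follows that $o$ lies above the generic point of a prime divisor $\Gamma\subseteq\pi^{-1}(H_\infty)$ of $U$. As $U$ is normal, $U_\Omega$ is smooth at $o$ and $T$ is defined there, with $T(o)=\lambda^p$.

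Let $v$ be the order of vanishing along $\Gamma$. Then $v(T)=0$, and $N:=-\min_iv(a_i)\ge1$. Gauss's lemma gives $v(\gamma)+\sum_l\min\{0,v(u_l)\}=-N$. The left side of \eqref{frobT} is $\gamma^p\prod_l(T-u_l^p)$, and the right side has valuation at least $-N$. Therefore
\[
\sum_{l:\,v(u_l)\ge0}v(T-u_l^p)\ge(p-1)N.
\]
So some root $u$ has $v(u)\ge0$ and $v(T-u^p)\ge(p-1)/(k-1)\ge p/k$. In particular $u(o)=\lambda$. The reduced local equation of $Z'$ at $o$ is
\[
T-\lambda^p=(T-u^p)+(u-\lambda)^p,
\]
and it vanishes to order at least $p/k$. Consequently, some component $Z''$ of $Z'$ satisfies
\begin{equation}\label{ratio}
\deg Z''\le\frac{k!\deg Z}{p}\mult_oZ''.
\end{equation}

\emph{Step 3: counting conditions.} Suppose that the pullback of a form of degree $\tau$ vanishes to order $\nu$ at $o$, but not identically on $Z''$. Intersect $Z''$ with this form and with $m-1$ general hyperplanes through $\pi(o)$. The intersection is finite, of total degree $\tau\deg Z''$, and its multiplicity at $o$ is at least $\nu\mult_oZ''$ \cite[\S12.4]{Fulton}. By \eqref{ratio}, $\nu\le\nu_0:=k!\,\tau\deg Z/p$.

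Vanishing to order greater than $\nu_0$ at the smooth point $o$ imposes at most $(1+\nu_0)^{m+1}$ linear conditions, and it forces a form to vanish on a component of $Z_\Omega$. These components are conjugate over $K(x)$, so each contains every point of $Z$ with coordinates in $K$. This proves the bound for polynomials over $\Omega$, and the dimension in question is the same over $K$.
\end{proof}

\begin{prop}\label{elim}
Let $V\subseteq\A^k$ be irreducible, of dimension $e\ge2$ and degree at most $B$, and let $p$ be large. Let $\Psi\in K[x,Y,a]$ satisfy $\deg_Y\Psi\le p$ and $\deg_a\Psi\le B$, with $\Psi(x,y,a)$ not identically zero on $\A^1\times V$. Then there is $h\in K[a]$ of bounded degree, not identically zero on $V$, with the following property. For all but $B^{O(1)}p$ of the $f\in V(\F)$ with $\Psi(x,f(x),f)=0$ and $h(f)\ne0$, the line $\A^1\times\{f\}$ lies in an irreducible hypersurface $\cZ$ of $\A^1\times V$ on which both $\Phi$ and $\Psi(x,y,a)$ vanish.
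\end{prop}

\begin{proof}
We may assume that $B$ is an integer. On $K(x)[Y,a]$ consider the derivation
\[
\partial=\frac{\partial}{\partial x}+\frac{\partial y}{\partial x}\frac{\partial}{\partial Y}.
\]
Let $J_s$ be the ideal generated by the equations of $V$ from (F2), by $Y-y$ and $Y^p-\sum_ia_ix^{pi}$, and by $\Psi,\partial\Psi,\dots,\partial^s\Psi$. The derivation kills all generators outside the last group, so $\partial J_s\subseteq J_{s+1}$.

Let $Z_s$ be the variety over $K(x)$ defined by $J_s$. Since $Y=y$ on it, we may view it as a subvariety of $V$ over $K(x)$, of dimension at most $e-1$. By the chain rule and the identity $f(x)^p=f(x^p)$, it contains every solution $f\in V(\F)$. Components below are taken over $K(x)$. The generators of $J_s$ have degree at most $p$ in $Y$ and at most $B+s$ in $a$, so (F1) gives two bounds.
\begin{enumerate}
\item[(i)] The components of $Z_s$ have total degree at most $(k+1)p(B+s)^k$ in $\A^k$. To see this, embed $\PP^1\times\PP^k$ by the forms of bidegree $(p,B+s)$. The image has degree $(k+1)p(B+s)^k$, and the generators become linear forms. The degree of a component in this embedding is at least its degree in $\A^k$.
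\item[(ii)] There are at most $(B+s)^k$ components on which $Y$ is transcendental over $K(x)$, and the quotient by $J_s$ has length at most $(B+s)^k$ at each of them. To see this, work in $K(x,Y)[a]$.
\end{enumerate}

Put $s_0=0$ and $s_{i+1}=s_i+(B+s_i)^k$. Then $s_e$ is bounded, and we assume that $p>s_e$. Fix a solution $f$. The local dimensions of $Z_{s_0},\dots,Z_{s_e}$ at $f$ are non-increasing and lie in $\{0,\dots,e-1\}$, so two consecutive ones are equal. Hence, for some $i<e$, there is a common component $Z\ni f$ of $Z_{s_i}$ and $Z_{s_{i+1}}$. Let $\mathfrak p\subseteq K(x)[Y,a]$ be its prime ideal.

Suppose that $Y$ is algebraic over $K(x)$ on $Z$. Its minimal polynomial has the root $f(x)$, so it equals $Y-f(x)$, and $Z$ determines $f$. By (i), this case covers at most $B^{O(1)}p$ solutions.

Suppose instead that $Y$ is transcendental on $Z$, so that $\dim Z\ge1$. Put $\ell=(B+s_i)^k$, and let $g\in\mathfrak p$. By (ii), there is $g_0\notin\mathfrak p$ with $g_0g^\ell\in J_{s_i}$. Then $\partial^\ell(g_0g^\ell)\in J_{s_{i+1}}\subseteq\mathfrak p$, while
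\[
\partial^\ell(g_0g^\ell)\equiv\ell!\,g_0(\partial g)^\ell\pmod{\mathfrak p}.
\]
As $\ell<p$, we get $\partial g\in\mathfrak p$. Thus Lemma~\ref{cusp} applies to $Z$, and $\deg Z/p$ is bounded by (i).

If $\dim Z\le e-2$, then the bound of Lemma~\ref{cusp} is less than $\binom{\tau+e}{e}$ for some bounded $\tau$. By (F2), some polynomial in $K[a]$ of degree at most $\tau$ vanishes at all points of $Z$ with coordinates in $K$, but not on $V$. By (ii), only a bounded number of such $Z$ occur, and we let $h$ be the product of the corresponding polynomials. In the remaining case $\dim Z=e-1$, and we take $\cZ$ to be the closure of $Z$ in $\A^1\times V$.
\end{proof}

\section{Components of the Frobenius Hypersurface}\label{frob}
In this section we bound from below the degree of a polynomial that vanishes on $\cZ$. We begin with a criterion for a variety to be composite.

\begin{lemma}\label{composite}
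Let $p>k$, let $V\subseteq\A^k$ be irreducible of dimension $e\ge2$, and let $M$ be a finite extension of $K(V)$. Let $\cF\subseteq M(x)$ be an extension of $K(x,y)$ of degree $n$, whose genus over $K(x)$ is less than $(p-1)/2$. Then $V$ is $n$-composite.
\end{lemma}

\begin{proof}
Let $f=\sum_ia_ix^i\in M[x]$ be the generic member of $V$. Take a divisorial valuation of $K(V)$ whose center is a component of $\overline V\cap H_\infty$. Extend it to a valuation $v$ of $\overline M$, with value group $\mathbb Q$ and algebraically closed residue field $\kappa$. Then $\min_iv(a_i)<0$.

Divide $f$ by a coefficient of least valuation, and reduce it to $\bar f\in\kappa[x]$. The coefficients of $\bar f$ generate a field of transcendence degree $e-1$ over $K$, and one of them is $1$. So $\bar f$ has at least $e-1$ distinct roots that are transcendental over $K$. One of these, $\bar u$, has multiplicity at most $(k-1)/(e-1)$. Lift it to a root $u\in\overline M$ of $f$.

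For $\lambda\in\overline M^{\,*}$, the polynomial $f(u+\lambda\xi)$ in $\xi$ has no constant term. The least valuation of its coefficients is a piecewise linear function of $v(\lambda)$, which is negative at $0$ and tends to infinity. Choose $\lambda$ with $v(\lambda)>0$ for which it is zero. The reduction $\omega\in\kappa[\xi]$ of $f(u+\lambda\xi)$ is then nonconstant. Its degree is the number of roots $u'$ of $f$, counted with multiplicity, that satisfy $v(u'-u)\ge v(\lambda)$. All of these reduce to $\bar u$, so
\[
\deg\omega\le\frac{k-1}{e-1}.
\]

Put $x=u+\lambda\xi$, and extend $v$ to $\overline M(x)=\overline M(\xi)$ as the Gauss valuation in $\xi$. The residue field is $\kappa(\xi)$, and the residues of $x$ and $y$ are $\bar u$ and $\omega(\xi)$. These are algebraically independent over $K$. So the valuation is trivial on $K(x,y)$, hence on $\cF$, and reduction embeds $\cF$ in $\kappa(\xi)$.

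The extension $\cF/K(x)$ is regular, since it lies in $M(x)/K(x)$. As $\omega$ is transcendental over $\kappa$, the fields $\cF$ and $\kappa$ are therefore linearly disjoint over $K(x)$. Thus
\[
\kappa(\omega)\subseteq\kappa\cF\subseteq\kappa(\xi),\qquad[\kappa\cF:\kappa(\omega)]=n.
\]
It follows that $n\le\deg\omega$, which gives $e\le1+(k-1)/n$.

By L\"uroth's theorem $\kappa\cF$ has genus zero, and by (F4) so does $\cF$. Since $\omega$ is a polynomial, $y$ has just one pole in $\kappa\cF$. So it has just one pole in $\cF$, whose residue field is purely inseparable over $K(x)$ of degree at most $n<p$. This pole is therefore rational. Hence $\cF=K(x)(g)$ for a function $g$ with a simple pole there, and $y=\phi(g)$ with $\phi\in K(x)[z]$ of degree $n$.

Finally, let $f_1\in V$. Choose a valuation of $M$ with center $f_1$ and residue field $K$. Its Gauss extension to $M(x)$ is trivial on $K(x)$, has residue field $K(x)$, and reduces $y$ to $f_1$. As $g$ is integral over $K(x)[y]$, it has a residue $g_1\in K(x)$, and $f_1=\phi(g_1)$.
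\end{proof}

\begin{prop}\label{degree}
Let $V\subseteq\A^k$ be irreducible and defined over $\F$, of dimension $e\ge2$ and degree at most $B$. Let $\eta\ge1/B$, and let $p$ be large. Let $\cZ$ be a component of $\{\Phi=0\}\subseteq\A^1\times V$ that contains $\A^1\times\{f_0\}$, where $f_0\in V(\F)$ is a smooth point of $V$. Then there is $n\ge1$ such that $V$ is $n$-composite, and every $F\in K[x,a]$ that vanishes on $\cZ$ but not on $\A^1\times V$ satisfies
\[
\deg_aF\ge(1-\eta)\frac pn.
\]
\end{prop}

\begin{proof}
In this proof, $o(1)$ denotes a quantity of absolute value at most $B^{O(1)}p^{-1/2}$.

\emph{Step 1: moving inside $\cZ$.} Call $(\alpha,f)\in\A^1\times V$ \emph{regular} if $V$ is smooth at $f$ and evaluation at $\alpha$ is nonzero on the tangent space $T_fV$. A tangent vector is a polynomial of degree less than $k$. So if $f$ is smooth, then $(\alpha,f)$ is regular for all but at most $k-1$ values of $\alpha$.

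By (F2), there are $k-e$ equations of $V$ of degree at most $B$ whose differentials at $f_0$ are independent. Append the row $(1,x,\dots,x^{k-1})$ to their Jacobian matrix. A suitable maximal minor $\Xi(x,a)$ has bounded degree, is not identically zero on $\A^1\times\{f_0\}$, and vanishes at every point of $\A^1\times V$ that is not regular.

At a regular point $(\alpha,f)\in\F\times V(\F)$, the differential $d\Phi=-\sum_i\alpha^i\,da_i$ is nonzero on $T_fV$. Hence only one component of $\{\Phi=0\}$ passes through this point. Also $\Phi(\alpha,f_1)=f_1(\alpha)^p-f_1(\alpha)$ for all $f_1\in V$. We conclude the following.
\begin{quote}
$(*)$ If a regular point $(\alpha,f)\in\F\times V(\F)$ lies on $\cZ$, then $\cZ$ contains $\A^1\times\{f\}$. It also contains $\{\alpha\}\times S$ for every irreducible $S\subseteq V_{\alpha,f(\alpha)}$ through $f$.
\end{quote}

\emph{Step 2: a cover of $V$.} The hypersurface $\{(u,f)\in\A^1\times V:f(u)=f_0(u)\}$ is smooth at each regular point $(u,f_0)$. So it has a unique component $W$ containing $\A^1\times\{f_0\}$, and by uniqueness $W$ is defined over $\F$. It has dimension $e$ and degree at most $kB$. The projection $W\to V$ has finite fibers away from $f_0$. Since $e\ge2$, it is dominant, and its degree $n_1$ is at most $k-1$.

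Let $u\in\F$ be such that $(u,f_0)$ is regular. The slice $V_{u,f_0(u)}$ has a unique component $S_u$ through $f_0$. This component is defined over $\F$ and has dimension $e-1$, so $|S_u(\F)|=(1+o(1))p^{e-1}$ by (F3). Moreover $\{u\}\times S_u$ lies in $W$, and by $(*)$ it lies in $\cZ$. Take the union of these sets of rational points over $u$, and remove the at most $B^{O(1)}p^{e-1}$ points of $W(\F)$ where $\Xi(u,f)=0$. By $(*)$ again, the resulting set $\Lambda\subseteq W(\F)$ satisfies
\begin{equation}\label{lambda}
|\Lambda|\ge(1-o(1))p^e,\qquad \A^1\times\{f\}\subseteq\cZ\ \text{ for all }(u,f)\in\Lambda.
\end{equation}

\emph{Step 3: the integer $n$.} Choose linear forms $t=(t_1,\dots,t_{e-1})$ in $a$, over $K$, whose set $\Sigma$ of common zeros on $\overline V\cap H_\infty$ is finite. Then $|\Sigma|\le B$. The points of $\Sigma$ are nonzero polynomials up to scaling, so the linear form $y$ vanishes at none of them. Hence, over $K(x)$, the projection $(y,t):V\to\A^e$ is finite of degree $\deg V$. The field $E=K(W)(x)$ thus has degree $N=n_1\deg V<p$ over $K(x,y,t)$, and this extension is separable.

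Choose a primitive element $\theta$ that is a $K$-linear form in $(u,a)$. Let $G$ be the irreducible polynomial with $G(x,y,t,\theta)=0$. It defines the closure of the image of $\A^1\times W$ under a map of degree at most $k$, so its degree is bounded. Also $\deg_\theta G=N$ and $G_\theta\ne0$.

Let $\cF$ be the algebraic closure of $K(x,y)$ in $E$, and put $n=[\cF:K(x,y)]$. Over $\overline{K(x,y)}$, the polynomial $G$ splits into $n$ conjugate irreducible factors, each of degree $N/n$ in $\theta$. Further, $E$ is the function field of the plane curve $G=0$ over $K(x,t)$, and it is a finite separable extension of $\cF(t)$. By the Riemann-Hurwitz formula, the genus of $\cF$ over $K(x)$ is at most $(\deg G)^2$. Lemma~\ref{composite} now shows that $V$ is $n$-composite.

\emph{Step 4: counting slices.} Take $G^*$ from Lemma~\ref{bertini}, with $\nu=N/n$. The function $G^*(x,y,t,\theta)\,\Xi(x,a)$ is nonzero on $\A^1\times W$ and has bounded degree. So it has at most $B^{O(1)}p^e$ zeros in $\F\times W(\F)$. By averaging, there is $\alpha\in\F$, not a root of any polynomial in $\Sigma$, such that at most $B^{O(1)}p^{e-1}$ of these zeros have $x=\alpha$. Remove the corresponding points from $\Lambda$, together with the at most $p$ points that have $f=f_0$. The remaining set $\Lambda'$ still satisfies \eqref{lambda}.

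For each $(u,f)\in\Lambda'$, choose a component $S$ through $(u,f)$ of the preimage of $V_{\alpha,f(\alpha)}$ in $W$. Let $\mathcal S$ be the set of chosen components. Each has dimension $e-1$ and bounded degree, so it has at most $(1+o(1))p^{e-1}$ rational points by (F3). Therefore
\[
|\mathcal S|\ge(1-o(1))p.
\]

Let $S\in\mathcal S$ be chosen for $(u,f)$, and let $S'$ be the closure of its image in $V$. As $f\ne f_0$, we have $\dim S'=e-1$. The point $(\alpha,f)$ is regular and lies on $\cZ$, so $\{\alpha\}\times S'\subseteq\cZ$ by $(*)$. By the choice of $\alpha$, the projection $t:S'\to\A^{e-1}$ is finite of degree $\deg S'$. The image of $S$ under $(t,\theta)$ is thus dense in a hypersurface. This hypersurface is defined by the factor of $G(\alpha,f(\alpha),t,\theta)$ that vanishes at the image of $(u,f)$. Lemma~\ref{bertini} gives
\[
[K(S):K(S')]\deg S'=[K(S):K(t)]\ge\frac Nn=\frac{n_1\deg V}{n}.
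\]

Each $S'$ contains a smooth point of $V$, so it defines a discrete valuation of $K(V)$. Distinct $S$ above $S'$ are centers of distinct extensions of this valuation to $K(W)$. Hence the degrees $[K(S):K(S')]$, for a fixed $S'$, add up to at most $n_1$. Summing over the distinct $S'$, we obtain
\begin{equation}\label{sumdeg}
\sum_{S'}\deg S'\ge\frac{|\mathcal S|\deg V}{n}.
\end{equation}

Now view $F$ as an element of $K[V][x]$, and divide it by the largest possible power of $x-\alpha$. The quotient $F_1$ still vanishes on $\cZ$, since $x$ is not constant on $\cZ$. So $F_1(\alpha,a)$ is a nonzero function on $V$, of degree at most $\deg_aF$, which vanishes on every $S'$. B\'ezout's theorem and \eqref{sumdeg} give $\deg_aF\ge|\mathcal S|/n\ge(1-\eta)p/n$.
\end{proof}

\section{Applications}\label{apps}
We now combine Propositions~\ref{interp}, \ref{elim} and~\ref{degree} to prove the inverse theorem and the incidence bound. We then turn to RS codes.

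\subsection{The Bound on Point-Polynomial Incidences}

\begin{proof}[Proof of Theorem~\ref{inverse}]
We may assume that $P$ is nonempty. We may also assume that $p$ exceeds any given power $\eps^{-O(1)}$, since otherwise $|R|\le p^k\le\eps^{-O(1)}$. Put
\[
\eta=\frac{\eps}{20k},\qquad r=\Big\lceil d\,\frac{|P|}{p}+\eps\sqrt{|P|}\Big\rceil.
\]
As $\sqrt{|P|}\ge|P|/p$, we have $|P|/r\le p/(d+\eps)$.

Let $V$ be irreducible, of dimension at least $2$ and degree $\eps^{-O(1)}$, and suppose that $V$ is not $n$-composite for any $n>d$. We claim that all but $\eps^{-O(1)}p$ elements of $R\cap V$ lie in a hypersurface of degree $\eps^{-O(1)}$ that does not contain $V$.

If $V$ is not defined over $\F$, this is part of (F3). Otherwise, take $\Psi$ from Proposition~\ref{interp}. Its degree in $Y$ is at most $(1+3\eta)p/(d+\eps)\le p$, so Proposition~\ref{elim} applies with $B=\eps^{-O(1)}$. By (F2), we may multiply $h$ by a Jacobian minor and assume that it vanishes on the singular locus of $V$. Suppose that some $f_0\in R\cap V$, outside the exceptional set of that proposition, has $h(f_0)\ne0$. Then Proposition~\ref{degree} applies to $F=\Psi(x,y,a)$, and the integer $n$ it provides is at most $d$. Hence
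\[
(1-\eta)\frac pd\le\deg_aF\le(1+3\eta)\frac{p}{d+\eps}+\eps^{-O(1)}\le(1+4\eta)\frac{p}{d+\eps}.
\]
This gives $(1-\eta)\eps\le5\eta d<\eps/4$, a contradiction. The claim follows.

Start from $V=\A^k$. Whenever the claim applies to a variety, discard the exceptional polynomials and replace the variety by the components of its intersection with the hypersurface. The process ends after at most $k$ rounds. By (F1), the total degree stays $\eps^{-O(1)}$, so $\eps^{-O(1)}p$ polynomials are discarded. Each final variety is either $n$-composite with $n>d$, or of dimension at most $1$. By (F3), those of the second kind contain $\eps^{-O(1)}p$ rational points in total.
\end{proof}

We recall the main theorem before proving it.

\mainthm*

\begin{proof}
Apply Theorem~\ref{inverse} with
\[
d=\Big\lfloor\frac{k-1}{j}\Big\rfloor,\qquad\eps=\frac12\Big(\frac{p^j}{|L|}\Big)^{1/(A+1)}.
\]
If $n>d$, then $(k-1)/n<j$, so every $n$-composite variety has dimension at most $j$. By (F3),
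\[
|R|\le M:=2\eps^{-A}p^j=2^{A+2}\eps|L|.
\]
Since $M\ge p$ and $|P|/p\le\sqrt{|P|}$, Theorem~\ref{tamo} gives
\[
I(L\cap R,P)\le\frac{M|P|}{p}+\sqrt{M|P|(p+(k-1)M)}\le(1+\sqrt k)M\sqrt{|P|}.
\]
Each polynomial in $L\setminus R$ has fewer than $d|P|/p+\eps\sqrt{|P|}+k-1$ incidences. Adding the two contributions proves the theorem with $c=1/(A+1)$.
\end{proof}

The extremal examples are perfect powers.

\begin{lemma}\label{powers}
Let $n,j\ge1$ satisfy $nj\le k-1$, and let $p\equiv1\pmod n$. Put
\[
L_0=\{g^n:0\ne g\in\F^{j+1}[x]\},\qquad P_0=\F\times\{\beta^n:\beta\in\F^*\}.
\]
Then $|L_0|=(p^{j+1}-1)/n$, $|P_0|=p(p-1)/n$, and $I(L_0,P)\ge n|L_0||P|/p$ for every $P\subseteq P_0$.
\end{lemma}

\begin{proof}
The $n$-th power map is $n$-to-one on nonzero polynomials and on $\F^*$. For each $(\alpha,\beta)\in P_0$, there are $np^j$ polynomials $g\in\F^{j+1}[x]$ with $g(\alpha)^n=\beta$. Hence $I(L_0,P)=p^j|P|$.
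\end{proof}

\begin{proof}[Proof of Corollary~\ref{dense}]
The upper bound follows from Theorem~\ref{main} and the trivial bound $I(L,P)\le p|L|$. To attain it, use Lemma~\ref{powers} with $n=d$. Choose $P$ of the required size with $P\subseteq P_0$ or $P\supseteq P_0$. Let $L$ consist of the required number of elements of $L_0$, taking those with the most incidences. The lower bound and its sharpness follow from the identity $I(L,P)=p|L|-I(L,\F^2\setminus P)$.
\end{proof}

\subsection{An Application to List-Recovery of RS Codes}
The full-length RS code of dimension $k\le p$ over $\F$ consists of the vectors $(f(\alpha))_{\alpha\in\F}$ with $f\in\F^k[x]$. Given input lists $S_\alpha\subseteq\F$, the \emph{agreement} of $f$ is the number of $\alpha$ with $f(\alpha)\in S_\alpha$. Let $\ell_k(p;\delta,\rho)$ be the largest possible number of codewords with agreement at least $\rho p$, over all input lists of size at most $\delta p$.

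\begin{thm}\label{recovery}
Fix $k\ge2$ and $0<\delta<\rho<1$, and put $n=\lceil\rho/\delta\rceil$. Then
\[
\ell_k(p;\delta,\rho)=O_{k,\delta,\rho}\big(p^{1+\lfloor(k-1)/n\rfloor}\big).
\]
If $\rho/\delta$ is not an integer, this is the true order of magnitude as $p\to\infty$ along the primes $p\equiv1\pmod n$.
\end{thm}

\begin{proof}
Let $P=\{(\alpha,\beta):\beta\in S_\alpha\}$, so that $|P|\le\delta p^2$. Apply Theorem~\ref{inverse} with $d=\min\{n-1,k-1\}$ and $\eps=(\rho-d\delta)/2>0$. Once $\eps p\ge k$, every polynomial with agreement at least $\rho p$ lies in $R$. If $n\ge k$, no composite varieties occur. If $n<k$, they have dimension at most $1+\lfloor(k-1)/n\rfloor$. The upper bound now follows from (F3).

For the lower bound, take all input lists equal to one set $S$. If $n\ge k$, take $|S|=\lfloor\delta p\rfloor$ and use the constant polynomials with value in $S$. If $n<k$, let $S$ consist of $\min\{\lfloor\delta p\rfloor,(p-1)/n\}$ nonzero $n$-th powers, and apply Lemma~\ref{powers} with $j=\lfloor(k-1)/n\rfloor$. The average agreement over $L_0$ is at least $(\min\{n\delta,1\}-o(1))p$, and $\min\{n\delta,1\}>\rho$. No agreement exceeds $p$, so a positive proportion of $L_0$ has agreement at least $\rho p$.
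\end{proof}

\begin{remark}\label{sieve}
Theorem~\ref{inverse} can also be read as an inverse sieve theorem. Let $0<\eps\le1/2$. Suppose that $L\subseteq\F^k[x]$ occupies at most $(1-\eps)p$ residue classes modulo $x-\alpha$, for at least $\eps p$ values of $\alpha$. Let $P$ consist of the points $(\alpha,f(\alpha))$ with $f\in L$ and $\alpha$ among these values. Then $I(f,P)\ge|P|/p+\eps^2p$ for every $f\in L$. Hence all but $\eps^{-O(1)}p$ elements of $L$ lie on $n$-composite varieties with $n\ge2$, of total degree $\eps^{-O(1)}$.
\end{remark}

\end{document}
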